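# A Short Proof for the Input Weighting Iteration of the MARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time modified algebraic Riccati equation (MARE) can be solved by repeatedly solving a standard Riccati equation and updating its input weighting. This paper gives a short proof of the two theorems of Yan, Gao, Feng and Liu on this iteration, for stabilizable and detectable systems. For the single-input case, Jensen's formula turns the MARE into one strictly monotone scalar equation, from which existence, uniqueness and the exact critical parameter are read off. For the multi-input case, a stabilizing solution is obtained when the characteristic parameter exceeds their bound. In both cases, a single estimate shows that the iteration converges geometrically from every positive definite weighting whenever a stabilizing solution exists. The solution is positive definite exactly when the system is observable, a condition missing from the original statements.

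**Key words:** Modified algebraic Riccati equation; input weighting iteration; Jensen's formula.

## 1 Introduction

When measurements or control packets are lost at random, the discrete-time algebraic Riccati equation (DARE) of linear quadratic theory gives way to a modified equation, the MARE, whose quadratic term carries a factor $\gamma\in(0,1)$. The MARE appears in estimation and control over lossy links [1,2] and in network synchronization [3]. For an unstable plant, it has a stabilizing solution only if $\gamma$ is large enough.

Solvability has been studied through linear matrix inequalities [1,2] and cone-invariant operators [4]. Explicit solutions are known for the homogeneous single-input equation [5] and in terms of closed-loop poles [6]. Vargas and González [7] wrote the MARE as a DARE with a constraint on the input weighting, which suggests iterating on that weighting. Yan, Gao, Feng and Liu [8] showed that the iteration can start from any positive weighting in the single-input case, provided $\gamma$ exceeds the critical value. In the multi-input case they start from a large multiple of the identity, with $\gamma$ above a bound $\bar\gamma$. Their single-input argument proves a monotonicity lemma, imports from [9] the limit of the DARE for large weighting, and then treats increasing and decreasing iterates separately. The necessity of the threshold is left to the earlier literature.

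In this paper, we replace that argument by one identity and one estimate. The identity gives the single-input iteration map exactly, so no asymptotic theory of the DARE and no prior knowledge of the critical value are needed. The estimate shows that a fixed point attracts every initial weighting, in any input dimension and without distinguishing cases. Besides elementary analysis and linear algebra, we use only the basic theorem on the linear quadratic regulator and Jensen's formula.

Both tools have precedents. The identity is the control version of the Kolmogorov–Szegő formula for the innovation variance (see [10], and [11] for a form with unstable eigenvalues). The estimate is the usual one for monotone concave maps [12], and related order arguments for Riccati equations appear in [13,14]. We prove both in full. Our contribution is their application to the iteration of [7,8], in particular the scalar equation (9), which to our knowledge has not been used for this purpose.

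Section 2 formulates the problem and Section 3 proves the two theorems. Section 4 records a consequence for model-free computation, Section 5 works out an example, and Section 6 concludes.

*Notations:* $\succ$ and $\succeq$ denote the definite and semidefinite orders, and $\pm Y\preceq Z$ means $-Z\preceq Y\preceq Z$. A matrix is Schur if its eigenvalues lie in the open unit disc. For $A\in\mathbb R^{n\times n}$ and a function $f$ on the unit circle,
$$M=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\},\qquad \langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta .$$

## 2 Problem formulation

We study the MARE
$$X=A^TXA-\gamma A^TXB(B^TXB+R)^{-1}B^TXA+Q, \tag{1}$$
with $B\in\mathbb R^{n\times m}$, $R\succ0$, $Q\succeq0$ and $\gamma\in(0,1)$. As in [8], $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable throughout. A solution $X\succeq0$ is *stabilizing* if $A-\gamma BK_X$ is Schur, where $K_X=(B^TXB+R)^{-1}B^TXA$. Remark 1 covers stability in the mean-square sense.

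We use the following standard theorem [15]. For every $\Omega\succ0$, the DARE
$$X=A^TXA-A^TXB(B^TXB+\Omega)^{-1}B^TXA+Q \tag{2}$$
has exactly one solution $X(\Omega)\succeq0$. Its gain $K=(B^TXB+\Omega)^{-1}B^TXA$ makes $A-BK$ Schur, and
$$x_0^TX(\Omega)x_0=\min_u\sum_{j\ge0}\big(x_j^TQx_j+u_j^T\Omega u_j\big),\qquad x_{j+1}=Ax_j+Bu_j, \tag{3}$$
where the minimum is over all input sequences. Comparing the costs term by term gives
$$\Omega\preceq t\Omega',\ \ t\ge1\quad\Longrightarrow\quad X(\Omega)\preceq tX(\Omega'). \tag{4}$$

The iteration of [7,8] is
$$X_k=X(\Omega_k),\qquad \Omega_{k+1}=T(\Omega_k),\qquad T(\Omega)=\frac1\gamma R+\frac{1-\gamma}{\gamma}B^TX(\Omega)B. \tag{5}$$
The first assertion below is the reformulation of [7].

**Lemma 1.** *The map $\Omega\mapsto X(\Omega)$ is a bijection from the fixed points of $T$ onto the solutions $X\succeq0$ of (1). Every such solution is stabilizing. It is positive definite if and only if $(A,\sqrt Q)$ is observable.*

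**Proof.** Given $X\succeq0$, set $\Omega=[R+(1-\gamma)B^TXB]/\gamma$. Then $(B^TXB+\Omega)^{-1}=\gamma(B^TXB+R)^{-1}$. Thus $X$ solves (1) exactly when it solves (2) with this $\Omega$, that is, when $X=X(\Omega)$. This gives the bijection. It also gives $K=\gamma K_X$, so $A-\gamma BK_X$ is Schur. Finally, the minimum in (3) is zero exactly when $u=0$ has zero cost, that is, when $x_0$ is unobservable. ∎

**Remark 1.** These solutions are also mean-square stabilizing. Let $x_{j+1}=(A-\xi_jBK_X)x_j$, where the $\xi_j$ are independent Bernoulli variables of mean $\gamma$. Equation (1) reads
$$X=(1-\gamma)A^TXA+\gamma(A-BK_X)^TX(A-BK_X)+\gamma K_X^TRK_X+Q .$$
Telescoping $\mathbb E[x_j^TXx_j]$ shows that $\sum_j\mathbb E|K_Xx_j|^2<\infty$. Hence
$$x_{j+1}=(A-\gamma BK_X)x_j+(\gamma-\xi_j)BK_Xx_j$$
is a Schur system whose input tends to zero in $L^2$, and so $\mathbb E|x_j|^2\to0$.

**Remark 2.** The theorems of [8] assert positive definiteness under detectability alone, and this needs correction. For $A=\mathrm{diag}(2,0)$, $B=(1,1)^T$ and $Q=\mathrm{diag}(1,0)$, the standing assumptions hold, but every solution of (1) or (2) annihilates $(0,1)^T$. Lemma 1 gives the exact condition.

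## 3 Solving MARE by the input weighting iteration

We first settle convergence for all input dimensions. After that, each of the two cases only requires a fixed point.

**Lemma 2.** *Suppose that $T(\Omega_\gamma)=\Omega_\gamma$. Put $X_\gamma=X(\Omega_\gamma)$ and $q=1-\lambda_{\min}(\Omega_\gamma^{-1}R)/\gamma\in[0,1)$. Given any $\Omega_0\succ0$, choose $s\ge0$ with $\pm(\Omega_0-\Omega_\gamma)\preceq s\Omega_\gamma$. Then, for all $k\ge0$,*
$$\pm(\Omega_k-\Omega_\gamma)\preceq sq^k\Omega_\gamma,\qquad \pm(X_k-X_\gamma)\preceq sq^kX_\gamma .$$
*In particular, the fixed point is unique.*

**Proof.** By (4), $(1-s)X_\gamma\preceq X_0\preceq(1+s)X_\gamma$, the lower bound being trivial if $s\ge1$. Therefore
$$\pm(\Omega_1-\Omega_\gamma)\preceq s\,\frac{1-\gamma}{\gamma}B^TX_\gamma B=s\Big(\Omega_\gamma-\frac R\gamma\Big)\preceq sq\,\Omega_\gamma .$$
Now repeat with $sq$ in place of $s$. For uniqueness, start at any other fixed point. ∎

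### 3.1 Single-Input Case

Write $B=b$, $R=r$ and $\Omega=\omega$. Define
$$\Phi(z)=\big|\sqrt Q\,(zI-A)^{-1}b\big|^2,\qquad g(\omega)=\exp\Big\langle\log\Big(1+\frac\Phi\omega\Big)\Big\rangle .$$
We use Jensen's formula in the following form [16]. For every $\lambda\in\mathbb C$, including $|\lambda|=1$, the function $\log|z-\lambda|$ is integrable on the unit circle, and
$$\langle\log|z-\lambda|\rangle=\log\max\{1,|\lambda|\}.$$

**Lemma 3.** *For every $\omega>0$, the function $\log(1+\Phi/\omega)$ is integrable on the unit circle, and*
$$\omega+b^TX(\omega)b=M^2\,\omega\,g(\omega). \tag{6}$$

**Proof.** Let $X=X(\omega)$, let $K$ be its gain, and put $h=\omega+b^TXb$. Completing the square with (2) gives, for complex $x$ and $u$,
$$x^*Qx+\omega|u|^2+(Ax+bu)^*X(Ax+bu)-x^*Xx=h\,|u+Kx|^2. \tag{7}$$
Take $u=1$ and $x=(zI-A)^{-1}b$, where $|z|=1$ and $z$ is not an eigenvalue of $A$. Then $Ax+bu=zx$, so the two terms containing $X$ on the left cancel:
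$$\omega+\Phi(z)=h\,\big|1+K(zI-A)^{-1}b\big|^2=h\left|\frac{\det(zI-A+bK)}{\det(zI-A)}\right|^2 .$$
Take logarithms and average over the circle. Both determinants are monic polynomials, and the upper one has all its roots inside the disc. Jensen's formula therefore gives $\langle\log(\omega+\Phi)\rangle=\log h-2\log M$, which is (6). ∎

**Theorem 1.** *Let $m=1$ and $\gamma_c=1-M^{-2}$.*

*(i) If $\gamma>\gamma_c$, there is exactly one pair $\omega_\gamma>0$, $X_\gamma\succeq0$ such that*
$$X_\gamma=A^TX_\gamma A-A^TX_\gamma b(b^TX_\gamma b+\omega_\gamma)^{-1}b^TX_\gamma A+Q,\qquad \omega_\gamma=\frac r\gamma+\frac{1-\gamma}\gamma b^TX_\gamma b. \tag{8}$$
*The number $\omega_\gamma$ is the unique positive root of*
$$\psi(\omega):=\frac r\omega+(1-\gamma)M^2g(\omega)=1. \tag{9}$$
*The matrix $X_\gamma$ is the stabilizing solution of (1), and it is positive definite if and only if $(A,\sqrt Q)$ is observable. Iteration (5) converges geometrically to $(\omega_\gamma,X_\gamma)$ from every $\omega_0>0$.*

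*(ii) If $\gamma\le\gamma_c$, then (1) has no solution $X\succeq0$, and $\omega_k\ge\omega_0+kr/\gamma$ for every $\omega_0>0$.*

**Proof.** By (5) and (6),
$$\gamma\,\big(T(\omega)-\omega\big)=r+(1-\gamma)\big(\omega+b^TX(\omega)b\big)-\omega=\omega\,\big(\psi(\omega)-1\big). \tag{10}$$
The function $g$ is nonincreasing. By dominated convergence, it is continuous and tends to $1$ as $\omega\to\infty$. Thus $\psi$ decreases strictly and continuously from $+\infty$ to $(1-\gamma)M^2$.

It follows that $T$ has a fixed point exactly when $(1-\gamma)M^2<1$, that is, when $\gamma>\gamma_c$. Lemmas 1 and 2 then give (i). If $\gamma\le\gamma_c$, Lemma 1 excludes a solution $X\succeq0$. Moreover $\psi(\omega)-1\ge r/\omega$, so (10) gives $T(\omega)\ge\omega+r/\gamma$. ∎

**Remark 3.** Theorem 1 contains Theorem 1 of [8], with the correction of Remark 2. The hypothesis $\gamma>\gamma_c$ is stated there at the start of the section. Singular $A$, eigenvalues on the unit circle and uncontrollable stable modes need no separate treatment. Lemma 1 of [8] also follows at once from (6), since $b^TX(\omega)b/\omega=M^2g(\omega)-1$ is nonincreasing with limit $M^2-1$.

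### 3.2 Multi-Input Case

Now let $m$ be arbitrary, with no rank condition on $B$. By (4), the function $\beta(\omega)=\lambda_{\max}(B^TX(\omega I_m)B)/\omega$ is nonincreasing. Following [8], put
$$\beta_c=\lim_{\omega\to\infty}\beta(\omega),\qquad \bar\gamma=\frac{\beta_c}{1+\beta_c}.$$

**Theorem 2.** *If $\gamma\in(\bar\gamma,1)$, there is a finite $\omega_t$ such that*
$$\omega I_m\succ\frac1\gamma R+\frac{1-\gamma}\gamma B^TX(\omega I_m)B\qquad\text{for all }\omega>\omega_t. \tag{11}$$
*In this case (1) has exactly one solution $X_\gamma\succeq0$. It is stabilizing, and it is positive definite if and only if $(A,\sqrt Q)$ is observable. Under iteration (5), $X_k$ converges geometrically to $X_\gamma$ from every $\Omega_0\succ0$.*

**Proof.** We have
$$\frac{\lambda_{\max}(T(\omega I_m))}{\omega}\le\frac{\lambda_{\max}(R)}{\gamma\omega}+\frac{1-\gamma}\gamma\beta(\omega)\ \longrightarrow\ \frac{1-\gamma}\gamma\beta_c<1,$$
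which proves (11). As in [8], start (5) at $\omega I_m$ with $\omega>\omega_t$. By (4) with $t=1$, the sequences $\Omega_k\succeq R/\gamma$ and $X_k\succeq0$ are nonincreasing, so they converge. Their limits satisfy (2), and hence the limit of $\Omega_k$ is a fixed point of $T$. Lemmas 1 and 2 give the rest. ∎

**Remark 4.** The proof of Lemma 3 also locates $\bar\gamma$. Put $G=(zI-A)^{-1}B$ and $X=X(\omega I_m)$. The vector form of (7), with $x=Gu$, gives
$$\omega I_m+G^*QG=(I_m+KG)^*(\omega I_m+B^TXB)(I_m+KG).$$
Since $\det(I_m+KG)=\det(zI-A+BK)/\det(zI-A)$, Jensen's formula and dominated convergence yield, as $\omega\to\infty$,
$$\det(I_m+B^TXB/\omega)=M^2\exp\big\langle\log\det(I_m+G^*QG/\omega)\big\rangle\longrightarrow M^2 .$$
The eigenvalues of $I_m+B^TXB/\omega$ are at least $1$, and the largest is $1+\beta(\omega)$. Hence
$$1-M^{-2/m}\le\bar\gamma\le1-M^{-2}.$$
This recovers the sufficient condition $\gamma>1-M^{-2}$ of [2] for every $m$, and it gives $\bar\gamma=\gamma_c$ when $m=1$. For $m>1$, we do not claim that $\gamma>\bar\gamma$ is necessary for solvability.

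## 4 Solving MARE without system model

In [8], each DARE is solved by Q-learning, which estimates the blocks
$$\mathbb H_{xx}=Q+A^TXA,\qquad \mathbb H_{ux}=B^TXA,\qquad \mathbb H_{uu}=\Omega+B^TXB .$$
In terms of these blocks,
$$X(\Omega)=\mathbb H_{xx}-\mathbb H_{ux}^T\mathbb H_{uu}^{-1}\mathbb H_{ux},\qquad T(\Omega)=\frac{R+(1-\gamma)(\mathbb H_{uu}-\Omega)}{\gamma}.$$
We do not analyze the learning step. Lemma 2 shows, however, that its errors do not build up without bound.

Suppose that the fixed point $\Omega_\gamma$ exists, and that the computed weightings $\tilde\Omega_k\succ0$ satisfy $\pm(\tilde\Omega_{k+1}-T(\tilde\Omega_k))\preceq\eta\,\Omega_\gamma$ for some $\eta\ge0$. One step turns a relative error bound $s$ into $qs+\eta$. If $s$ bounds the initial relative error, then
$$\pm(\tilde\Omega_k-\Omega_\gamma)\preceq\Big(sq^k+\frac\eta{1-q}\Big)\Omega_\gamma .$$

## 5 Example

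We check (9) on the system simulated in [8]:
$$A=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I_2,\qquad r=10,\qquad \gamma=0.8 .$$
Here $M=1$, so $\gamma_c=0$. With $y=|z-1|^2$, we have $\Phi=1/y+1/(4y^2)$.

For $\omega\ge1$, we can write $1+\Phi/\omega=|y+c|^2/y^2$, where $\operatorname{Re}c=1/(2\omega)$ and $|c|^2=1/(4\omega)$. Choose $\zeta$ with $\zeta+\zeta^{-1}=2+c$ and $|\zeta|\ge1$. Jensen's formula gives $g=|\zeta|^2$, and hence
$$\sqrt g+\frac1{\sqrt g}=\frac{|c|+|c+4|}2=\frac{1+\sqrt{64\omega+17}}{4\sqrt\omega}.$$

At the value $\omega_\gamma=15.4415$ reported in [8], this gives $g\approx1.7620$ and $\psi\approx0.6476+0.3524=1.0000$. Equation (6) gives $b^TX_\gamma b\approx11.766$, in agreement with the entry $11.7659$ found there. The contraction factor of Lemma 2 is $q\approx0.19$.

## 6 Conclusion

For stabilizable and detectable systems, the single-input MARE is equivalent to the monotone scalar equation (9), which has a root exactly when $\gamma>1-M^{-2}$. In the multi-input case, $\gamma>\bar\gamma$ is sufficient for a stabilizing solution. Whenever such a solution exists, the input weighting iteration converges to it geometrically from every positive definite start. This proves both theorems of [8], with observability as the exact condition for positive definiteness.

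## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automatic Control*, 49(9):1453–1464, 2004.

[2] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proc. IEEE*, 95(1):163–187, 2007.

[3] M. Z. Q. Chen, L. Zhang, H. Su and G. Chen. Stabilizing solution and parameter dependence of modified algebraic Riccati equation with application to discrete-time network synchronization. *IEEE Trans. Automatic Control*, 61(1):228–233, 2016.

[4] J. Zheng and L. Qiu. Existence of a mean-square stabilizing solution to a modified algebraic Riccati equation. *SIAM J. Control Optim.*, 56(1):367–387, 2018.

[5] L. Zhang, M. Z. Q. Chen and C. Li. The analytic solutions of the homogeneous modified algebraic Riccati equation. *IEEE Trans. Automatic Control*, 62(9):4834–4839, 2017.

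[6] A. J. Rojas. Modified algebraic Riccati equation closed-form stabilizing solution. *IEEE Access*, 9:140667–140675, 2021.

[7] F. J. Vargas and R. A. González. On the existence of a stabilizing solution of modified algebraic Riccati equations in terms of standard algebraic Riccati equations and linear matrix inequalities. *IEEE Control Systems Letters*, 4(1):91–96, 2020.

[8] F. Yan, J. Gao, T. Feng and J. Liu. Solving the model unavailable MARE using Q-learning algorithm. arXiv:2407.13227, 2024.

[9] T. Feng, J. Zhang, Y. Tong and H. Zhang. Q-learning algorithm in solving consensusability problem of discrete-time multi-agent systems. *Automatica*, 128:109576, 2021.

[10] T. Kailath, A. H. Sayed and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[11] S. Fang, H. Ishii and J. Chen. An integral characterization of optimal error covariance by Kalman filtering. In *Proc. American Control Conference*, 2018.

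[12] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[13] D. Wu and Y. Lin. Lyapunov and Riccati equations from a positive system perspective. arXiv:2511.17243, 2025.

[14] Z. Huang, G. Shao, L. Wang and Q. Zhang. A two-sided monotone iteration for extended stochastic Riccati equations: convergence and stability. arXiv:2608.07977, 2026.

[15] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Clarendon Press, 1995.

[16] W. Rudin. *Real and Complex Analysis*, 3rd ed., Chapter 15. McGraw-Hill, 1987.
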